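# Tight Copy Complexity Bounds for Shadow Tomography with Single-Copy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how many copies of an unknown $d$-dimensional quantum state are needed to estimate $N$ given observables to accuracy $\varepsilon$, when the copies are measured adaptively and one at a time. With $K=\min\{N,d\}$, the answer is of order $K\varepsilon^{-2}\min\{\ln N,\ \ln(N/(K\varepsilon)),\ d^2\}$. The upper bound uses a Tsallis-type potential, as in bandits with expert advice, and improves on the known bound of $K\varepsilon^{-2}\ln N$. The lower bound holds for arbitrary adaptive measurements and shows that classical shadows are optimal once $N\ge d^{1+\Omega(1)}$.

## 1. Introduction

Shadow tomography is the task of predicting many properties of a quantum state without learning the whole state. The learner is given $N$ observables and copies of an unknown state of dimension $d$. It must estimate all $N$ expectation values to accuracy $\varepsilon$. Aaronson (2018) introduced the problem and showed that polylogarithmically many copies in $N$ and $d$ suffice if they can be measured jointly. Joint measurements require quantum memory, so much attention has gone to protocols that measure one copy at a time. In that model, measuring each observable separately takes order $N\varepsilon^{-2}\ln N$ copies. The classical shadows of Huang, Kueng, and Preskill (2020) take order $d\varepsilon^{-2}\ln N$. Together these give $K\varepsilon^{-2}\ln N$, where $K=\min\{N,d\}$.

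The factor $\ln N$ is known to be necessary for restricted learners. Huang et al. (2020) proved this for measurements fixed in advance. Lowe and Nayak (2022) allowed adaptivity, provided that the measurements come from a fixed family of bounded size. For unrestricted adaptive measurements, Chen, Cotler, Huang, and Li (2021) proved a lower bound of order $\varepsilon^{-2}\min\{N/\ln N,d\}$. Chen, Gong, and Ye (2024) characterized the complexity of every set of Pauli observables, again up to factors of $\ln N$. When $\ln N$ is a large multiple of $d^2$, the problem contains full tomography, whose complexity is $d^3/\varepsilon^2$ (Chen, Huang, Li, Liu, & Sellke, 2023). To our knowledge, the correct dependence on $N$ below this extreme has remained open. The missing factor $\ln N$ can be polynomial in the dimension.

We close this gap. For failure probability $\delta\le1/3$ and all $\varepsilon$ below a universal constant, we show that the optimal number of copies is

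$$
\Theta\left(\frac{K}{\varepsilon^2}\Bigl(\Lambda+\ln\frac1\delta\Bigr)\right),
\qquad\text{where}\qquad
\Lambda:=\min\Bigl\{\ln N,\ \ln\frac{N}{K\varepsilon},\ d^2\Bigr\}.
\tag{1}
$$

Thus neither of the earlier general bounds is tight. At constant accuracy, any $N$ observables in any dimension can be estimated from $O(N)$ copies, so the union bound over the observables costs nothing. On the other hand, for $d^{1+\Omega(1)}\le N\le e^{d^2}$, no adaptive protocol beats classical shadows by more than a constant factor.

The upper bound has a parallel in bandits with expert advice. With $K$ actions and $N>K$ experts, the factor $\ln N$ in the regret can be reduced to $1+\ln(N/K)$ (Kale, 2014), and no further (Chase, Ito, & Mehalel, 2025). Cesa-Bianchi, Eldowa, Esposito, and Olkhovskaya (2024) showed that $K$ can be replaced by the chi-squared capacity of Eldowa, Cesa-Bianchi, Metelli, and Restelli (2024). Their proof isolates two properties of importance-weighted estimates:

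- On average over the experts, the variance is at most the capacity.
- The variance for an expert of weight $p$ is at most $1/p$, so heavier experts are evaluated faster.

The Tsallis entropy exploits both properties at once. Our measurement has two analogous properties, and we analyze it with a Tsallis-type potential.

Several ingredients are borrowed. The quantum counterpart of importance weighting is the pretty good measurement (Hausladen & Wootters, 1994; Barnum & Knill, 2002). Repeating it under Bayesian updates and then removing the prior by a minimax argument is, to our knowledge, due to Jeronimo, Huang, and Liu (2026), who measure blocks of copies jointly. Square-root potentials of a posterior were used for bandits by Lattimore and Szepesvári (2019). Two of our three lower bounds follow known patterns, which we credit where they appear.

**Road map.** Section 2 defines the model. Section 3 recalls the nonadaptive estimators that serve as a building block. Section 4 combines them with the pretty good measurement and proves the upper bound in (1), in a form that depends on the given observables. Section 5 proves the matching lower bound, and Section 6 lists what remains open.

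## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min\{x,y\}$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_s$ is the Schatten $s$-norm. For distributions on a finite set, let

$$
H^2(P,P'):=\sum_a\bigl(\sqrt{P(a)}-\sqrt{P'(a)}\bigr)^2=2-2\sum_a\sqrt{P(a)P'(a)} .
$$

All constants hidden in asymptotic notation are universal.

**Problem setting.** A *state* is a positive semidefinite $d\times d$ matrix of unit trace. An *observable* is a Hermitian matrix $O$ with $\|O\|\le1$. A *measurement* is a finite family $M=(M_a)_a$ of positive semidefinite matrices that sum to $I$; zero elements are discarded. Applied to a copy of $\rho$, it returns outcome $a$ with probability $\operatorname{tr}(M_a\rho)$.

The learner knows observables $O_1,\dots,O_N$, where $N,d\ge2$, and faces an unknown state $\rho$. In each round $t\in[T]$, it chooses a measurement as a function of a private random seed and the earlier outcomes, and applies it to a fresh copy of $\rho$. At the end it outputs numbers $\hat y_1,\dots,\hat y_N$. Let $y_i(\rho):=\operatorname{tr}(O_i\rho)$. The protocol is *$(\varepsilon,\delta)$-accurate* if

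$$
\mathbb P_\rho\Bigl(\max_{i\in[N]}|\hat y_i-y_i(\rho)|>\varepsilon\Bigr)\le\delta\qquad\text{for every state }\rho .
$$

We denote by $T^*=T^*(N,d,\varepsilon,\delta)$ the least $T$ such that every list of $N$ observables admits such a protocol. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$, $K=N\wedge d$, and $\Lambda$ is as in (1).

## 3. Nonadaptive Estimation for Shadow Tomography

A *$B$-scheme* for $O_1,\dots,O_N$ is a measurement $(E_a)_a$ together with real functions $f_1,\dots,f_N$ of the outcome such that, for every state $\rho$ and every $i$,

$$
\sum_a\operatorname{tr}(E_a\rho)f_i(a)=y_i(\rho)
\qquad\text{and}\qquad
\sum_a\operatorname{tr}(E_a\rho)f_i(a)^2\le B .
$$

The next theorem collects known facts. We include the short derivation to keep the note self-contained.

**Theorem 3.1.** *Every list of observables has an $(N\wedge4d)$-scheme. Moreover,*

$$
T^*=O\Bigl(\frac K{\varepsilon^2}\ln\frac N\delta\Bigr)
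\qquad\text{and}\qquad
T^*=O\Bigl(\frac d{\varepsilon^2}\Bigl(d^2+\ln\frac1\delta\Bigr)\Bigr).
$$

*Proof.* For $j\in[N]$ and $s\in\{\pm1\}$, let $E_{j,s}=(I+sO_j)/(2N)$ and $f_i(j,s)=Ns\,\mathbb I\{j=i\}$. This is an $N$-scheme.

When the dimension is a power of two, Huang et al. (2020) show that a random Clifford measurement gives, for every Hermitian $O$, an unbiased estimate of $\operatorname{tr}(O\rho)$ with variance at most $3\operatorname{tr}(O^2)$. Padding all matrices with zeros extends this to any $d$. The second moment is then at most $3d+1\le4d$, so this is a $4d$-scheme.

Given a $B$-scheme with $B\ge1$, the median-of-means estimator on $O(B\varepsilon^{-2}\ln(N/\delta))$ copies misses each $y_i(\rho)$ by more than $\varepsilon$ with probability at most $\delta/N$. A union bound proves the first estimate.

For the second, take a $1/2$-net $\mathcal W$ of the set of observables in operator norm, with $|\mathcal W|\le5^{d^2}$. Then $\|A\|_1\le2\max_{W\in\mathcal W}\operatorname{tr}(WA)$ for every Hermitian $A$. Estimate all members of $\mathcal W$ to accuracy $\varepsilon/4$, and choose a state $\sigma$ that agrees with these estimates to within $\varepsilon/4$. With probability at least $1-\delta$, such a state exists and satisfies $\|\sigma-\rho\|_1\le\varepsilon$. It remains to output $\hat y_i=y_i(\sigma)$. ∎

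## 4. An Improved Instance-Based Upper Bound

We now show that, for any $B$-scheme, adaptivity reduces the factor $\ln N$ to $\ln(N/(B\varepsilon))$. Let $\mathcal S$ be a finite set of full-rank states, which play the role of the experts. For a distribution $p$ on $\mathcal S$, the *pretty good measurement* has outcome set $\mathcal S$ and elements

$$
M^p_\sigma:=p(\sigma)\,\phi^{-1/2}\sigma\phi^{-1/2},
\qquad\text{where}\qquad
\phi:=\sum_{\sigma\in\mathcal S}p(\sigma)\sigma .
$$

If the states in $\mathcal S$ are diagonal, they can be read as the recommendations of experts over $d$ actions. The diagonal entries of $M^p_\sigma/p(\sigma)$ are then the importance weights used by Cesa-Bianchi et al. (2024). Moreover, $\sum_\sigma\operatorname{tr}(M_\sigma^p\sigma)-1$ is the chi-squared information whose supremum over $p$ is the capacity.

Algorithm 1 mixes this measurement with a $B$-scheme. The scheme separates competing hypotheses at a rate proportional to $1/B$, whatever their weights. The pretty good measurement separates them at a rate proportional to the product of their weights (Lemma A.1).

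> **Algorithm 1.** Pretty good measurement with exploration
>
> **input:** prior $p_0$ on $\mathcal S$, a $B$-scheme $(E_a)_a$, an integer $m\ge1$
>
> **initialization:** draw $\tau$ uniformly from $\{2m,\dots,3m-1\}$
>
> **for** $t=0,\dots,\tau-1$ **do**
> - measure a fresh copy using the elements $(\tfrac12E_a)_a$ and $(\tfrac12M^{p_t}_\sigma)_{\sigma}$
> - let $Z_t$ be the element corresponding to the observed outcome
> - set $p_{t+1}(\sigma)\propto p_t(\sigma)\operatorname{tr}(Z_t\sigma)$ for all $\sigma\in\mathcal S$
>
> **output:** draw $\hat\rho\sim p_\tau$ and return $\hat y_i=y_i(\hat\rho)$ for all $i\in[N]$

Since an $N$-scheme always exists, there is no loss in assuming $B\le N$.

**Theorem 4.1.** *Suppose that $O_1,\dots,O_N$ have a $B$-scheme with $1\le B\le N$. Let $\gamma=\varepsilon/3$ and*

$$
m=\left\lceil\frac{24B}{\gamma^2}\ln\frac{50N}{B\gamma^3\delta}\right\rceil .
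$$

*There are a set $\mathcal S$ and a randomized choice of $p_0$ for which Algorithm 1 is $(\varepsilon,\delta)$-accurate. It uses fewer than $3m$ copies. Consequently,*

$$
T^*=O\Bigl(\frac K{\varepsilon^2}\Bigl(\Lambda+\ln\frac1\delta\Bigr)\Bigr).
$$

*Proof.* We first bound the failure probability when $\rho$ is drawn from an arbitrary prior $p_0$ on $\mathcal S$. In that case $p_t$ is the posterior after $t$ rounds. Let $\mathbb E_t$ denote expectation given the first $t$ outcomes. For the analysis, we let the loop run for $3m$ rounds, independently of $\tau$.

Fix $i\in[N]$ and an integer $k$ with $[k\gamma,(k+1)\gamma]\subseteq[-1,1]$. Define

$$
U:=\{\sigma\in\mathcal S:y_i(\sigma)\ge(k+1)\gamma\},
\qquad
V:=\{\sigma\in\mathcal S:y_i(\sigma)\le k\gamma\},
$$

and let $u_t=p_t(U)$ and $v_t=p_t(V)$. Our potential is

$$
b_t:=\sqrt{u_tv_t}=\tfrac12\bigl[(\sqrt{u_t}+\sqrt{v_t})^2-(u_t+v_t)\bigr],
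$$

a homogeneous form of the $1/2$-Tsallis entropy of the pair. We claim that

$$
\mathbb E\,b_\tau^2\le\frac{100}{\gamma^4m}\exp\Bigl(-\frac{\gamma^2m}{24B}\Bigr).
\tag{2}
$$

The states in $\mathcal S$ have full rank, so the support of $p_t$ never changes. We may therefore assume that $b_t>0$ for all $t$, since otherwise $b_t$ is identically zero.

Fix a round $t$. Let $\rho_U$ and $\rho_V$ be the mean states under $p_t$ conditioned on $U$ and on $V$. Then $y_i(\rho_U)-y_i(\rho_V)\ge\gamma$, and hence $\|\rho_U-\rho_V\|_1\ge\gamma$. Let $P_U$ and $P_V$ be the laws of the next outcome under these two states, and let $P$ be its law under the posterior mean. On outcome $a$, Bayes' rule gives $u_{t+1}=u_tP_U(a)/P(a)$ and $v_{t+1}=v_tP_V(a)/P(a)$. It follows that

$$
\mathbb E_t\,b_{t+1}=b_t\sum_a\sqrt{P_U(a)P_V(a)}=b_t\Bigl(1-\tfrac12H^2(P_U,P_V)\Bigr).
$$

The quantity $H^2(P_U,P_V)$ is the average of its values for the two measurements being mixed. For the pretty good measurement, Lemma A.1 bounds this value below by $\gamma^4b_t^2/25$. For the scheme, let $R_U$ and $R_V$ be the two outcome laws. The Cauchy–Schwarz inequality gives

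$$
\gamma^2\le\Bigl(\sum_af_i(a)\bigl(R_U(a)-R_V(a)\bigr)\Bigr)^2
\le H^2(R_U,R_V)\sum_af_i(a)^2\bigl(\sqrt{R_U(a)}+\sqrt{R_V(a)}\bigr)^2
\le4B\,H^2(R_U,R_V).
$$

With $\lambda:=\gamma^2/(16B)$ and $\kappa:=\gamma^4/100$, we have shown that

$$
\mathbb E_t\,b_{t+1}\le b_t-\lambda b_t-\kappa b_t^3 .
\tag{3}
$$

Let $x_t:=\mathbb E\,b_t$. We use (3) differently on three consecutive blocks of $m$ rounds.

On the first block, Jensen's inequality gives $x_{t+1}\le x_t(1-\kappa x_t^2)$. Hence $x_{t+1}^{-2}\ge x_t^{-2}+2\kappa$, and so $x_m\le(\kappa m)^{-1/2}$.

On the second block, $x_{t+1}\le(1-\lambda)x_t$. Hence $x_{2m}\le e^{-\lambda m}(\kappa m)^{-1/2}$.

On the third block, summing (3) gives $\kappa\sum_{t=2m}^{3m-1}\mathbb E\,b_t^3\le x_{2m}$. Since $\tau$ is uniform on this block,

$$
\mathbb E\,b_\tau^2\le\bigl(\mathbb E\,b_\tau^3\bigr)^{2/3}\le\Bigl(\frac{x_{2m}}{\kappa m}\Bigr)^{2/3}\le\frac{e^{-2\lambda m/3}}{\kappa m},
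$$

which is (2).

Given $\tau$ and the first $\tau$ outcomes, $\rho$ and $\hat\rho$ are independent with law $p_\tau$. The probability that one of them lies in $U$ and the other in $V$ is therefore $2\,\mathbb E\,b_\tau^2$. If $|y_i(\hat\rho)-y_i(\rho)|\ge2\gamma$, this event occurs for one of the at most $2/\gamma$ values of $k$. A union bound over $i$ and $k$ yields

$$
\mathbb P\Bigl(\max_i|\hat y_i-y_i(\rho)|\ge2\gamma\Bigr)
\le\frac{400N}{\gamma^5m}\exp\Bigl(-\frac{\gamma^2m}{24B}\Bigr)
\le\frac{400N}{24B\gamma^3}\cdot\frac{B\gamma^3\delta}{50N}=\frac\delta3 .
\tag{4}
$$

The second inequality uses $m\ge24B/\gamma^2$ in the prefactor. This is where $N$ becomes $N/B$.

Next we remove the prior. To each finite mixture of runs of Algorithm 1 with different priors, associate the vector $r\in\mathbb R^{\mathcal S}$ whose entry $r_\sigma$ is the probability of the event in (4) when $\rho=\sigma$. These vectors form a convex set. Suppose that it misses the open convex set $\{r:r_\sigma<\delta/2\text{ for all }\sigma\}$. A separating hyperplane then has a nonnegative normal. After normalization, this normal is a prior under which every mixture fails with probability at least $\delta/2$, contradicting (4). Hence some mixture has $r_\sigma<\delta/2$ for every $\sigma\in\mathcal S$.

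Choose $\mathcal S$ so that every state is within $\zeta:=\gamma\wedge(\delta/(3m))$ of a member of $\mathcal S$ in trace norm. This is possible because full-rank states are dense in the compact set of states. Given any $\rho$, take $\sigma\in\mathcal S$ with $\|\rho-\sigma\|_1\le\zeta$. In each round, the outcome laws under $\rho$ and $\sigma$ differ by at most $\zeta/2$ in total variation. The output laws therefore differ by at most $3m\zeta/2\le\delta/2$. Under $\rho$, with probability at least $1-\delta$, every $\hat y_i$ is within $2\gamma$ of $y_i(\sigma)$, and thus within $3\gamma=\varepsilon$ of $y_i(\rho)$.

Finally, taking $B=N\wedge4d\in[K,4K]$ gives $T^*=O\bigl(K\varepsilon^{-2}\ln(N/(K\varepsilon\delta))\bigr)$. The other two terms of $\Lambda$ are covered by Theorem 3.1, since $\Lambda=d^2$ implies $N>d$ and hence $K=d$. ∎

## 5. A Lower Bound for Adaptive Measurements via Gaussian Observables

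For a measurement $M$ and a traceless Hermitian matrix $A$, define

$$
Q_M(A):=\sum_a\frac{\operatorname{tr}(M_aA)^2}{d\operatorname{tr}(M_a)} .
$$

When $(I+A)/d$ is a state, this is the chi-squared divergence between its outcome law and that of $I/d$. More generally, suppose that two states satisfy $\rho-\rho'=A/d$ and $\rho'\succeq I/(2d)$. The chi-squared divergence of their outcome laws, and hence the KL divergence, is then at most $2Q_M(A)$.

Write $Q_t$ for $Q_M$ at the measurement chosen in round $t$. Let $\mathbb P^\tau_\rho$ be the law of the seed and the outcomes up to a stopping time $\tau\le T$. For such a pair of states, the chain rule gives

$$
\mathrm{KL}\bigl(\mathbb P^\tau_\rho\,\|\,\mathbb P^\tau_{\rho'}\bigr)\le2\,\mathbb E_\rho\sum_{t=1}^\tau Q_t(A).
\tag{5}
$$

Chen et al. (2021) used random observables for which $Q_M(O_i)$ is small on average over $i$. That property alone allows an adaptive learner to speed up as it discards candidates. We need more: for every measurement, the values $Q_M(O_i)$ over *every* set of $d$ indices should sum to at most one. The learner then cannot speed up until it has reduced the $N$ candidates to about $d$. Lemma A.2 provides such observables for all $N\le e^d$.

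**Theorem 5.1.** *There is a universal constant $\varepsilon_0>0$ such that, for all $N,d\ge2$, $\varepsilon\le\varepsilon_0$, and $\delta\le1/3$,*

$$
T^*=\Omega\Bigl(\frac K{\varepsilon^2}\Bigl(\Lambda+\ln\frac1\delta\Bigr)\Bigr).
$$

*Proof.* Let $K_0$ be a sufficiently large universal constant. If $K<K_0$, then $\Lambda\le K_0^2$, so it suffices to prove a bound of order $\varepsilon^{-2}\ln(1/\delta)$. An accurate estimate of $\operatorname{diag}(1,-1,0,\dots,0)$ distinguishes the two states $\operatorname{diag}(\frac12\pm\varepsilon,\frac12\mp\varepsilon,0,\dots,0)$. Any measurement of these states can be simulated from one toss of a coin with bias $\pm\varepsilon$, so the usual lower bound for testing a coin applies. From now on, $K\ge K_0$.

*Planted sets.* Let $n=N\wedge\lfloor e^d\rfloor\ge K$. Take $O_1,\dots,O_n$ and $\mu$ from Lemma A.2, and set any remaining observables to zero. Fix an $(\varepsilon,\delta)$-accurate protocol that uses $T$ copies. Let

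$$
\alpha:=8\varepsilon/\mu,\qquad r:=\bigl\lfloor(K\wedge\varepsilon^{-1})^{1/4}\bigr\rfloor .
$$

For large $K_0$ and small $\varepsilon_0$, we have $8\le r\le K/2$, $r\le\sqrt d/36$, and $\alpha r\le1/2$. For $S\subseteq[n]$ with $|S|\le r$, define

$$
\rho_S:=\frac1d\Bigl(I+\alpha\sum_{i\in S}O_i\Bigr)\succeq\frac I{2d},
$$

and write $\mathbb P_S$ for $\mathbb P_{\rho_S}$. By Lemma A.2(a), every $j\in[n]$ satisfies

$$
\bigl|y_j(\rho_S)-8\varepsilon\,\mathbb I\{j\in S\}\bigr|\le72\varepsilon r/\sqrt d\le2\varepsilon .
$$

Hence $\hat S:=\{j\in[n]:\hat y_j>4\varepsilon\}$ satisfies $\mathbb P_S(\hat S=S)\ge1-\delta$.

*The cost of missing no planted index.* This step is the analogue of a lower bound for sequential sparse recovery (Malloy & Nowak, 2014). Draw $S$ uniformly among the subsets of $[K]$ of size $r-1$, and draw $j$ uniformly from $[K]\setminus S$. Given $S'=S\cup\{j\}$, the index $j$ is uniform in $S'$. The $r$ events $\{\hat S=S'\setminus\{j\}\}$, for $j\in S'$, are disjoint failures under $\mathbb P_{S'}$. Therefore

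$$
\mathbb E_{S,j}\,\mathbb P_{S\cup\{j\}}(\hat S=S)\le\delta/r .
$$

The binary KL divergence satisfies $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. Data processing and Jensen's inequality then give

$$
\mathbb E_{S,j}\,\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_{S\cup\{j\}})\ge\tfrac23\ln(r/\delta)-\ln2\ge\tfrac13\ln(r/\delta).
$$

Since $K\le d$, (5) and Lemma A.2(b) bound the left-hand side by $2\alpha^2T/(K-r+1)\le4\alpha^2T/K$. Thus, for all $N$,

$$
T\ge\frac{K\ln(r/\delta)}{12\alpha^2}
=\Omega\Bigl(\frac K{\varepsilon^2}\Bigl(\ln(K\wedge\varepsilon^{-1})+\ln\frac1\delta\Bigr)\Bigr).
\tag{6}
$$

*The cost of reducing $N$ candidates to $d$.* Assume that $e^4d\le N\le e^d$, so that $n=N$, and let $J:=N/d$. Write $\mathbb P_i$ for $\mathbb P_{\{i\}}$ and $\mathbb P_0$ for $\mathbb P_\emptyset$. Let $L_{i,t}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds. Let $\tau_i$ be the first $t$ with $L_{i,t}\ge J$, or $T$ if there is none, and let $\mathcal E_i:=\{L_{i,\tau_i}\ge J\}$.

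Outside $\mathcal E_i$ we have $L_{i,T}<J$, so

$$
\tfrac23\le\mathbb P_i(\hat S=\{i\})\le\mathbb P_i(\mathcal E_i)+J\,\mathbb P_0(\hat S=\{i\}).
$$

Averaging over $i$ gives $\frac1N\sum_i\mathbb P_i(\mathcal E_i)\ge\frac23-\frac1d\ge\frac12$. Since $x\ln x\ge-1$, we also have

$$
\mathbb E_i\ln L_{i,\tau_i}=\mathbb E_0\bigl[L_{i,\tau_i}\ln L_{i,\tau_i}\bigr]\ge\mathbb P_i(\mathcal E_i)\ln J-1 .
$$

Using $\ln J\ge4$ and (5), we obtain

$$
\frac{\ln J}4\le\frac1N\sum_{i=1}^N\mathbb E_i\ln L_{i,\tau_i}
\le\frac{2\alpha^2}N\sum_{t=1}^T\sum_{i=1}^N\mathbb E_i\bigl[\mathbb I\{t\le\tau_i\}\,Q_t(O_i)\bigr].
\tag{7}
$$

Let $S_t$ contain the $d$ indices with the largest values of $Q_t(O_i)$, with ties broken by index. By Lemma A.2(b), these values sum to at most one, so $Q_t(O_i)\le1/d$ for $i\notin S_t$. The event $\{t\le\tau_i\}$, the set $S_t$, and the function $Q_t$ are all determined before outcome $t$ is seen. On that event, $L_{i,t-1}<J$. Changing measure only for the terms with $i\in S_t$ gives

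$$
\sum_{i=1}^N\mathbb E_i\bigl[\mathbb I\{t\le\tau_i\}\,Q_t(O_i)\bigr]
\le\frac Nd+J\,\mathbb E_0\sum_{i\in S_t}Q_t(O_i)\le\frac{2N}d .
$$

Substituting into (7) yields

$$
T\ge\frac{d\ln(N/d)}{16\alpha^2}=\Omega\Bigl(\frac K{\varepsilon^2}\ln\frac NK\Bigr).
\tag{8}
$$

Now observe that

$$
\min\Bigl\{\ln N,\ \ln\frac N{K\varepsilon}\Bigr\}=\ln\frac NK+\ln(K\wedge\varepsilon^{-1}).
$$

If $N<e^4d$, then $\ln(N/K)<4$ and (6) alone suffices. Hence (6) and (8) prove the theorem for all $N\le e^d$.

*Exponentially many observables.* Assume that $N>e^d$, so that $K=d$. Here we use Assouad's method, which Acharya, Dharmavarapu, Liu, and Yu (2025) applied to full tomography. Let $k:=\lfloor(\ln N)\wedge(d^2/16)\rfloor$. Then $k\ge d$, $2^k\le N$, and $k=\Omega(\Lambda)$.

Take $F_j$, $W_z$, and $\nu$ from Lemma A.3. Call $z\in\{\pm1\}^k$ *good* if $\|W_z\|\le1$. The observables are now the matrices $W_z$ with $z$ good, padded with zeros. Fix an $(\varepsilon,\delta)$-accurate protocol for them that uses $T$ copies. Let $\beta:=400\varepsilon/\nu$, which is at most $1/2$ for small $\varepsilon_0$. For good $z$, let $\rho_z:=(I+\beta W_z)/d$ and write $\mathbb P_z$ for $\mathbb P_{\rho_z}$.

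Let $\hat z$ be any good vector whose state agrees with all the estimates to within $\varepsilon$, or an arbitrary vector if there is none. When the protocol succeeds on $\rho_z$, such a vector exists. With $h$ denoting Hamming distance, it satisfies

$$
4\varepsilon\ge\operatorname{tr}\bigl((W_z-W_{\hat z})(\rho_z-\rho_{\hat z})\bigr)=\frac\beta d\|W_z-W_{\hat z}\|_2^2\ge400\varepsilon\,\frac{h(z,\hat z)}k .
$$

Hence $\mathbb E_z\,h(z,\hat z)/k\le\frac13+\frac1{100}$ for every good $z$.

Draw $z\in\{\pm1\}^k$ and $j\in[k]$ uniformly, and let $z^j$ be $z$ with coordinate $j$ flipped. The event $\mathcal G$ that both $z$ and $z^j$ are good has probability at least $0.98$. On this event,

$$
\mathbb P_z(\hat z_j\ne z_j)+\mathbb P_{z^j}(\hat z_j=z_j)\ge1-\mathrm{TV}(\mathbb P_z,\mathbb P_{z^j}).
$$

Averaging gives

$$
\mathbb E\bigl[\mathbb I_{\mathcal G}\,\mathrm{TV}(\mathbb P_z,\mathbb P_{z^j})\bigr]\ge0.98-2\bigl(\tfrac13+\tfrac1{100}\bigr)\ge0.29 .
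$$

Pinsker's and Jensen's inequalities, followed by (5) and Lemma A.3(c), now yield

$$
\frac16\le\mathbb E\bigl[\mathbb I_{\mathcal G}\,\mathrm{KL}(\mathbb P_z\,\|\,\mathbb P_{z^j})\bigr]
\le\frac{2T}k\sup_M\sum_{j=1}^kQ_M(2\beta F_j)\le\frac{8\beta^2T}{kd}.
$$

Thus $T=\Omega(K\Lambda/\varepsilon^2)$. The term $\ln(1/\delta)$ is supplied by (6). ∎

Theorems 4.1 and 5.1 together establish (1).

The same observables show that the improvement in Theorem 4.1 requires adaptivity. Let $K\ge K_0$ and $N\le e^d$. Averaging Lemma A.2(b) over sets of size $K$ gives $\frac1N\sum_iQ_M(O_i)\le1/K$. If the measurements do not depend on earlier outcomes, (5) then gives $\frac1N\sum_i\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le2\alpha^2T/K$. Fano's inequality forces $T=\Omega(K\varepsilon^{-2}\ln N)$. For $N\le d$ and constant $\varepsilon$ and $\delta$, adaptivity therefore saves a factor of order $\ln N$.

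## 6. Conclusion

We have determined the worst-case copy complexity of single-copy shadow tomography up to universal constants, for all $\varepsilon\le\varepsilon_0$. At constant accuracy and confidence, and for $\ln N\le d^2$, it is of order $K(1+\ln(N/K))$. This is the same quantity that governs bandits with expert advice.

Two questions remain. First, Algorithm 1 maintains a posterior over a net of states and relies on a minimax choice of prior, so it is not computationally efficient. We do not know whether an efficient protocol attains the same bound. Second, our hard observables are random, and structured families may be easier. In particular, our results do not decide whether the set of all Pauli observables requires order $d\ln d$ copies at constant accuracy.

## Appendix A. Auxiliary Results

**Lemma A.1.** *Let $p$ be a distribution on a finite set $\mathcal S$ of full-rank states. Let $U,V\subseteq\mathcal S$ have probabilities $u,v>0$ and conditional mean states $\rho_U,\rho_V$. Suppose that $\|\rho_U-\rho_V\|_1\ge\gamma$, where $\gamma\in(0,1]$. Then the outcome laws $P_U,P_V$ of $M^p$ on these two states satisfy $H^2(P_U,P_V)\ge uv\gamma^4/25$.*

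*Proof.* Let $\Delta=\rho_U-\rho_V$. Since $\sum_{\sigma\in U}M^p_\sigma=u\,\phi^{-1/2}\rho_U\phi^{-1/2}$, and likewise for $V$,

$$
\frac{P_U(U)-P_V(U)}u+\frac{P_V(V)-P_U(V)}v
=\operatorname{tr}\bigl(\Delta\phi^{-1/2}\Delta\phi^{-1/2}\bigr)
=\bigl\|\phi^{-1/4}\Delta\phi^{-1/4}\bigr\|_2^2 .
$$

The right-hand side is a quantum chi-squared form (Temme et al., 2010). Hölder's inequality and $\|\phi^{1/4}\|_4=1$ give $\|\Delta\|_1\le\|\phi^{-1/4}\Delta\phi^{-1/4}\|_2$, so this form is at least $\gamma^2$. By symmetry, we may assume that $P_U(U)-P_V(U)\ge u\gamma^2/2$.

Since $v\rho_V\preceq\phi$, we have $vP_V(U)\le\sum_{\sigma\in U}\operatorname{tr}(M^p_\sigma\phi)=u$. For $c\ge0$, the function $x\mapsto\sqrt{x+c}-\sqrt x$ is nonincreasing. The triangle inequality in $\ell_2(U)$ therefore gives

$$
H(P_U,P_V)\ge\sqrt{P_U(U)}-\sqrt{P_V(U)}
\ge\sqrt{\frac uv}\left(\sqrt{1+\frac{v\gamma^2}2}-1\right)\ge\frac{\gamma^2\sqrt{uv}}5 .
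$$

The last step uses $\sqrt{1+x}-1\ge2x/5$ for $x\in[0,1]$. ∎

The remaining lemmas use two standard facts about Gaussian vectors (Vershynin, 2012).

- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **(G2)** For $k\le D$, with probability at least $1-2e^{-t^2/2}$, all singular values of a $D\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt D$.

Let $G_1,G_2,\dots$ be independent standard Gaussian vectors in the real space of traceless Hermitian matrices. This space has inner product $\operatorname{tr}(AA')$ and dimension $D=d^2-1$. For a finite nonempty set $S$, define

$$
w_S:=\sup_{\psi}\Bigl(\sum_{i\in S}(\psi^*G_i\psi)^2\Bigr)^{1/2}=\sup_{c}\Bigl\|\sum_{i\in S}c_iG_i\Bigr\|,
$$

where $\psi\in\mathbb C^d$ and $c\in\mathbb R^S$ range over unit vectors. Restricting $c$ to a $1/2$-net of size at most $5^{|S|}$ loses at most a factor of two. So does restricting $\psi$ to a $1/4$-net of size at most $9^{2d}$. Each variable $\sum_ic_i\psi^*G_i\psi$ is a centered Gaussian of variance at most one. Hence

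$$
\mathbb E\,w_S\le4\sqrt{2\ln\bigl(2\cdot5^{|S|}9^{2d}\bigr)}\le12\sqrt{d+|S|}.
\tag{9}
$$

In particular, $\mathbb E\|G_1\|\le17\sqrt d$, and (G1) gives

$$
\mathbb P\bigl(\|G_1\|>19\sqrt d\bigr)\le e^{-2d}.
\tag{10}
$$

Given a measurement $M$, diagonalize each element as $M_a=\sum_l\lambda_{al}\psi_{al}\psi_{al}^*$. Let $\pi_M$ be the distribution that selects $\psi_{al}$ with probability $\lambda_{al}/d$. Then

$$
\mathbb E_{\psi\sim\pi_M}\,\psi\psi^*=I/d
\qquad\text{and}\qquad
Q_M(A)\le\mathbb E_{\psi\sim\pi_M}(\psi^*A\psi)^2,
\tag{11}
$$

where the inequality follows from Cauchy–Schwarz applied to each $M_a$.

**Lemma A.2.** *Let $\mu=1/900$. For all sufficiently large $d$ and all $2\le n\le e^d$, there are traceless observables $O_1,\dots,O_n$ such that:*

*(a) $\bigl|\frac1d\operatorname{tr}(O_iO_j)-\mu\,\mathbb I\{i=j\}\bigr|\le9\mu/\sqrt d$ for all $i,j\in[n]$;*

*(b) $\sum_{i\in S}Q_M(O_i)\le1$ for every measurement $M$ and every $S\subseteq[n]$ with $|S|\le d$.*

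*Proof.* Let $O_i=G_i/(30\sqrt d)$. By (10), all of these are observables except with probability $e^{-d}$.

Apply (G2) with $t=3\sqrt d$ to each pair $(G_i,G_j)$ with $i\ne j$. Except with total probability $2e^{-5d/2}$, both singular values of every pair lie within $4\sqrt d$ of $d$. For large $d$, the Gram matrix of each pair is then within $9d^{3/2}$ of $d^2I$ in operator norm. This gives (a).

For (b), call a list $(\psi_l)_l$ of at most $d$ unit vectors *spread* if $\sum_{l'\ne l}|\psi_l^*\psi_{l'}|^2\le2$ for every $l$. For such a list, the Gram matrix of the projectors $\psi_l\psi_l^*$ has nonnegative entries and row sums at most three. Its operator norm is thus at most three, so $\sum_l(\psi_l^*A\psi_l)^2\le3\|A\|_2^2$ for every Hermitian $A$. It follows that

$$
Y_S:=\sup_{(\psi_l)\text{ spread}}\Bigl(\sum_l\sum_{i\in S}(\psi_l^*G_i\psi_l)^2\Bigr)^{1/2}
$$

is a $\sqrt3$-Lipschitz function of $(G_i)_{i\in S}$. Also, $Y_S\le\sqrt d\,w_S$, so (9) gives $\mathbb E\,Y_S\le17d$ when $|S|\le d$. By (G1), $\mathbb P(Y_S>20d)\le e^{-3d^2/2}$. There are at most $n^d\le e^{d^2}$ nonempty sets of size at most $d$. Hence, except with probability $e^{-d^2/2}$, all of them satisfy $Y_S\le20d$. Fix a realization for which all the events above hold.

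Now take any measurement $M$ and any such set $S$. Let $g(\psi)=\sum_{i\in S}(\psi^*G_i\psi)^2$. Draw $\psi_1,\dots,\psi_d$ independently from $\pi_M$, and keep $\psi_l$ if $\sum_{l'\ne l}|\psi_l^*\psi_{l'}|^2\le2$. The vectors that are kept form a spread list. Given $\psi_l$, the sum has mean $(d-1)/d$ by (11). By Markov's inequality, $\psi_l$ is kept with conditional probability at least $1/2$. Therefore

$$
\frac d2\,\mathbb E_{\psi\sim\pi_M}\,g(\psi)\le\mathbb E\sum_{l\text{ kept}}g(\psi_l)\le Y_S^2\le400d^2 .
$$

By (11), $\sum_{i\in S}Q_M(O_i)\le800d/(900d)\le1$. ∎

**Lemma A.3.** *Let $\nu=68^{-2}$. For all sufficiently large $d$ and all $d\le k\le d^2/16$, there are traceless Hermitian matrices $F_1,\dots,F_k$ such that, with $W_z:=\sum_jz_jF_j$ for $z\in\{\pm1\}^k$:*

*(a) $\|W_z\|\le1$ for at least a $0.99$ fraction of the vectors $z$;*

*(b) $\|W_z-W_{z'}\|_2^2\ge\nu d\,h(z,z')/k$ for all $z,z'$, where $h$ is Hamming distance;*

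*(c) $\sum_jQ_M(F_j)\le1/d$ for every measurement $M$.*

*Proof.* Let $F_j=G_j/(68\sqrt{kd})$. For fixed $z$, the sum $\sum_jz_jG_j$ is distributed as $\sqrt k\,G_1$. By (10) and Markov's inequality, (a) fails with probability at most $100e^{-2d}$.

Apply (G2) with $t=d/5$. Except with probability $2e^{-d^2/50}$, we have $\|\sum_jc_jG_j\|_2\ge(d/2)\|c\|_2$ for all $c\in\mathbb R^k$. Taking $c=z-z'$ gives (b).

Finally, (9) gives $\mathbb E\,w_{[k]}\le17\sqrt k$, so $w_{[k]}\le68\sqrt k$ with probability at least $3/4$. By (11), this implies (c). For large $d$, the three failure probabilities sum to less than one. ∎
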